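# Sharp Wasserstein Rates for Tangent-Linearized Gaussian Marginalization on Manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** The projection of a Gaussian onto a manifold is often replaced by a retracted tangent Gaussian. Seo, Lee and Sim bounded the resulting $W_2$ error by curvature times the squared ambient spread, plus a tail term. We determine the worst-case error in the local regime, up to universal constants and an exponentially small remainder, for every covariance shape, dimension and codimension. The rate is an explicit function of the normal offset, the tangent–normal cross-covariance, and the tangent and normal spectra. For isotropic noise of scale $\sigma$ centered on a $d$-manifold in $\mathbb R^n$ with curvature at most $\kappa$, it is $\kappa^2\sigma^3d\sqrt{\min(d,n-d)}$, compared with the earlier $\kappa\sigma^2n$. A linear regression step before retraction gives third-order accuracy for every fixed covariance shape. Only $C^2$ regularity is needed, and the Gaussian may lie almost entirely outside the reach tube.

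## I. Introduction

Constrained estimators need to report uncertainty on a manifold $\mathcal M\subset\mathbb R^n$. One way to obtain it is to push an ambient Gaussian $X\sim\mathcal N(\mu,\Sigma)$ through the nearest-point map $g$. Since the law of $g(X)$ rarely has a closed form, Guo, Forbes and Barfoot [2] proposed projecting onto the tangent space at a point $\tilde\mu\in\mathcal M$ and then retracting.

Seo, Lee and Sim [1, Theorem III.1] proved that the $W_2$ error of this procedure is at most

$$
C_{\rm loc}(\kappa+\kappa_R)\Big(\mathbb E\big[|X-\tilde\mu|^4\mathbf 1_{\{|X-\tilde\mu|\le r\}}\big]\Big)^{1/2}+C_{\rm tail}\,\mathbb P(|X-\tilde\mu|>r)^{1/4}. \tag{1}
$$

Here $r$ is less than half the reach, $\kappa$ bounds the local curvature, and $\kappa_R$ is a retraction constant. For $\mu=\tilde\mu$ and $\Sigma=\sigma^2I$, the first term has order $(\kappa+\kappa_R)\sigma^2n$, and the probability is close to one once $\sigma\sqrt n\gg r$. To our knowledge, (1) is the best available non-asymptotic bound. **What is the true size of the error, and which parts of the covariance cause it?**

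The map $g$ is also the least-squares fit in nonlinear regression, where Pázman [3, 4] and Hougaard [5] developed accurate density approximations. It is implicit in that literature that, in a fixed smooth model, independent normal noise cancels from the leading correction. We quantify this cancellation in $W_2$, uniformly over dimensions, covariances and $C^2$ manifolds. Lee and Luo [6] recently gave Wasserstein bounds for ambient Gaussian smoothing near a manifold. Their bounds concern the unprojected law and depend on $n$.

We make three contributions.

- We replace the local term of (1) by a spectral rate with universal constants, under a locality condition that need not involve $n$. We also give a corrected surrogate of third order (Theorem III.1).
- We prove a matching lower bound for every Gaussian in the local regime, with linearization at the projected mean (Theorem IV.1).
- As a short complement, we improve the interior term in the conditioning bound of [1] from order $\sigma^{3/2}$, up to logarithms, to order $\sigma^2$ (Proposition V.1).

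The proof of (1) feeds the same sample to the exact and approximate maps. We instead move the tangent sample along a diffusion that preserves its Gaussian law and is driven by the normal noise. Comparing one Euler step with a stationary diffusion is a device from the analysis of Langevin algorithms [7]. We also use the forward–backward decomposition of Lyons and Zheng [8].

## II. Preliminaries

We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms, and $\|Z\|_q=(\mathbb E|Z|^q)^{1/q}$. The closed ball of radius $r$ about $0$ is $\mathbb B(r)$. The letters $C,c$ denote positive **universal** constants that may change from line to line.

*Wasserstein distance.* $W_2(Y,Y')$ is the infimum of $\|Y-Y'\|_2$ over couplings of the two laws. In any orthonormal basis,

$$
W_2(Y,Y')\ge|\mathbb EY-\mathbb EY'|,\qquad W_2(Y,Y')^2\ge\sum_i\big(\|Y_i\|_2-\|Y_i'\|_2\big)^2. \tag{2}
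$$

The second inequality also holds with standard deviations in place of $L^2$ norms.

*Reach and curvature.* Let $\mathcal M$ be a closed subset of $\mathbb R^n$ that is a $C^2$ submanifold without boundary, of dimension $1\le d<n$. Let $g$ be a measurable nearest-point map, and let $\Pi_y$ be the orthogonal projector onto $T_y\mathcal M$. We use the following facts [9, Theorems 4.8 and 4.18].

- **(F1)** The reach is at least $\rho$ if and only if $|(I-\Pi_y)(y'-y)|\le|y'-y|^2/(2\rho)$ for all $y,y'\in\mathcal M$.
- **(F2)** In that case, $g$ is $\rho/(\rho-t)$-Lipschitz on $\{\operatorname{dist}(\cdot,\mathcal M)\le t\}$ for $t<\rho$.
- **(F3)** In that case, $g(y+v)=y$ whenever $v\perp T_y\mathcal M$ and $|v|<\rho$.

By (F1), the second fundamental form satisfies $\|\mathrm{II}_y\|\le1/\rho$.

*Gaussian and matrix inequalities.* We use four standard tools [11–13].

- **(G1)** If $F\ge0$ is $L$-Lipschitz and $Z$ is Gaussian with covariance $\preceq t^2I$, then $\mathbb P(F(Z)>\mathbb EF(Z)+x)\le e^{-x^2/(2L^2t^2)}$. Hence $\|F(Z)\|_{16}\le\mathbb EF(Z)+CLt$ and $\|Z\|_{16}\le C\|Z\|_2$.
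- **(G2)** (Sudakov–Fernique.) Let $(\chi_x)$ be a centered Gaussian process indexed by a subset of a ball of radius $R$ in $\mathbb R^k$. If $\|\chi_x-\chi_{x'}\|_2\le L|x-x'|$, then $\mathbb E\sup_x\chi_x\le LR\sqrt k$.
- **(G3)** Let $U$ have Gaussian density $\varphi$ and covariance $\Lambda$. For a vector field $F\in C_c^\infty$,
$$
\mathbb E\big[(\varphi^{-1}\operatorname{div}(\varphi F))(U)^2\big]=\mathbb E\Big[\Big(\langle F,\Lambda^{-1}F\rangle+\sum_{j,k}\partial_jF_k\,\partial_kF_j\Big)(U)\Big].
$$
- **(H)** (Horn.) With singular values in decreasing order, $\|K_1\cdots K_l\|_F^2\le\sum_j\prod_i\mathrm{sv}_j(K_i)^2$.

### A. Tangent and normal components

Translate so that $\tilde\mu=0$, and put $T=T_0\mathcal M$ and $N=T^\perp$. Write $\mu=m+a$ with $m\in T$ and $a\in N$. Let $\Sigma_T,\Sigma_N,\Sigma_{NT}$ be the blocks of $\Sigma$. We assume $\Sigma_T\succ0$, but $\Sigma$ may be singular. Decompose

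$$
X=a+U+\Xi,\qquad U=\Pi_TX,\qquad \Xi=\bar\Xi+\xi,\qquad \bar\Xi=B(U-m),\qquad B=\Sigma_{NT}\Sigma_T^{-1}.
$$

The residual $\xi\sim\mathcal N(0,S)$ is independent of $U$, and

$$
B\Sigma_TB^\top+S=\Sigma_N. \tag{3}
$$

Let $\lambda_1\le\dots\le\lambda_d$ be the eigenvalues of $\Sigma_T$, with orthonormal eigenvectors $e_i$. Let $\tau_1\ge\tau_2\ge\cdots$ be those of $\Sigma_N$, padded with zeros. Note the opposite orderings. Set

$$
s^2=\mathbb E|U|^2,\qquad \nu^2=\sum_{i\le d}\tau_i,\qquad b^2=|a|^2+\operatorname{tr}(B\Sigma_TB^\top),\qquad \sigma^2=\|\Sigma\|.
$$

Then $\sigma\le s+\nu$. Also $\|\bar\Xi\|_2\le\nu$, by (3) and $\operatorname{rank}B\le d$.

### B. Exact law and surrogates

We compare the laws

$$
P_{\rm marg}=\mathcal L(g(X)),\qquad \widehat P_{\rm marg}=\mathcal L(g(U)),\qquad P^*_{\rm marg}=\mathcal L\big(g(a+U+B(U-m))\big).
$$

The second is the surrogate of [1, 2] with the projective retraction [14], which is the retraction used in the circle experiments of [1]. The third uses the same tangent Gaussian, but replaces $U$ by $\mathbb E[X\mid U]$ before projecting.

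## III. $W_2$ upper bounds for Gaussian marginalization

*Geometric locality.* As in [1], assume that $\operatorname{reach}(\mathcal M)\ge\rho$, that $0<r\le\rho/2$, and that $\|\mathrm{II}_y\|\le\kappa$ on $\mathcal M\cap\mathbb B(2r)$. We take $\kappa\le1/\rho$, as we may. The noise visible to the manifold is measured by the Gaussian width

$$
w=\mathbb E\Theta,\qquad \Theta=\sup_{y\in\mathcal M}\frac{\langle X-\mu,y\rangle}{\max(|y|,r)}.
$$

Always $w\le\sqrt{\operatorname{tr}\Sigma}$, and Lemma III.6 gives a bound free of $n$. Define

$$
h_i=\kappa s\sqrt{\tau_i},\qquad \mathcal E=\Big(\sum_{i=1}^d\frac{h_i^4}{\lambda_i+h_i^2}\Big)^{1/2},\qquad \mathcal T=r\,e^{-cr^2/\sigma^2}.
$$

**Theorem III.1 (Spectral $W_2$ bound).** *There are universal constants $c_0,c,C>0$ such that, if $|a|\le\rho/2$ and $s+\nu+w\le c_0r$, then*

$$
W_2(P_{\rm marg},P^*_{\rm marg})\le C(\mathcal E+\mathcal T), \tag{4}
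$$

$$
W_2(P_{\rm marg},\widehat P_{\rm marg})\le C(\kappa sb+\mathcal E+\mathcal T). \tag{5}
$$

Put $\epsilon=\kappa\nu$, so that $\sum_{i\le d} h_i^2=\epsilon^2s^2$. When $\epsilon\le1$, Cauchy–Schwarz gives $(\epsilon^2s^2)^2\le\mathcal E^2\sum_i(\lambda_i+h_i^2)\le2s^2\mathcal E^2$. Therefore

$$
\epsilon^2s/\sqrt2\le\mathcal E\le\epsilon s. \tag{6}
$$

**Remark III.2 (Comparison with (1)).** Each of $s,b,\nu$ is at most $\|X-\tilde\mu\|_2$. Thus $\kappa sb+\mathcal E\le2\kappa\,\mathbb E|X-\tilde\mu|^2$, and (5) recovers the local order of (1). For any other retraction $\bar R$, add $\|\bar R(U)-g(U)\|_2$ to (5). This quantity involves only the tangent Gaussian.

The proof uses three lemmas, all under the hypotheses of the theorem. The first turns projection into a fixed-point equation.

**Lemma III.3 (Fixed-point form of the projection).** *There are a $3$-Lipschitz map $G:T\to\mathcal M\cap\mathbb B(r/2)$ and a bounded family of linear maps $\Gamma(z):N\to T$, $z\in T$, depending only on $\mathcal M,a,r$, with*

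$$
\Gamma(0)=0,\qquad\|\Gamma(z)-\Gamma(z')\|\le24\kappa|z-z'|,
$$

*and with the following property. If $x=a+u+v$, where $u\in T$, $v\in N$ and $|g(x)|\le r/24$, then*

$$
g(x)=G(z),\qquad z=u+\Gamma(z)v
$$

*for a point $z\in T\cap\mathbb B(r)$ that depends continuously on $g(x)$.*

*Proof.* Let $y,y'\in\mathcal M\cap\mathbb B(r)$. By (F2), $g$ maps the segment $[y,y']$ to a curve in $\mathcal M\cap\mathbb B(2r)$ of length at most $2|y-y'|$. The derivative of $\Pi_y$ in a tangent direction $e$ is block off-diagonal, with blocks $\mathrm{II}_y(e,\cdot)$ and its adjoint. Its norm is thus at most $\kappa|e|$, and

$$
\|\Pi_y-\Pi_{y'}\|\le2\kappa|y-y'|. \tag{7}
$$

For $|y|\le r/2$ we get $\|\Pi_y-\Pi_T\|\le1/2$. Hence $\Pi_T$ is injective on $T_y\mathcal M$, and $\Pi_T\Pi_y|_T$ has an inverse of norm at most $2$. Put

$$
\Gamma_y=(\Pi_T\Pi_y|_T)^{-1}\,\Pi_T\Pi_y|_N .
$$

For $t\in T$ and $v\in N$,

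$$
t+v\perp T_y\mathcal M\iff t=-\Gamma_yv. \tag{8}
$$

By (7) and the resolvent identity, $\|\Gamma_y\|\le4\kappa|y|$ and $\|\Gamma_y-\Gamma_{y'}\|\le8\kappa|y-y'|$ on $\mathcal M\cap\mathbb B(r/2)$.

Let $\hat z$ be the nearest point to $z$ in $T\cap\mathbb B(r/6)$. Define $G(z)=g(a+\hat z)$ and $\Gamma(z)=\Gamma_{G(z)}$. Since $|a+\hat z|\le2\rho/3$, (F2) and (F3) show that $G$ is $3$-Lipschitz with $G(0)=0$. The stated bounds follow.

Now let $y=g(x)$ and $z=\Pi_Ty-\Gamma_y(a-\Pi_Ny)$. Then

$$
|z|\le|y|+4\kappa|y|(\rho/2+|y|)\le4|y|\le r/6.
$$

By (8), $a+z-y$ is normal at $y$. Its length is at most $\rho/2+5|y|<\rho$, so $G(z)=y$ by (F3). The vector $x-y$ is also normal at $y$, and hence so is the difference $(u-z)+v$. Applying (8) gives $z=u+\Gamma(z)v$. ∎

**Lemma III.4 (Expansion beyond the reach tube).** *We have $\|g(X)\|_4\le Cr$ and*

$$
\big\|g(X)-G(U+\Gamma(U)\Xi)\big\|_2\le C(\epsilon^2s+\mathcal T).
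$$

*Proof.* **Localization.** Let $Y=g(X)$. From $|X-Y|\le|X|$ we get $|Y|^2\le2\langle X,Y\rangle$. By (F1), $2\langle a,Y\rangle\le|Y|^2/2$. Hence

$$
|Y|^2\le4(|m|+\Theta)\max(|Y|,r).
$$

The variable $\Theta$ is a nonnegative $1$-Lipschitz function of $X$, so (G1) gives $\|Y\|_4\le Cr$. On the event

$$
\Omega=\{|m|+\Theta\le r/2304,\ |U|\le r\}
$$

we have $|Y|\le r/24$. For small $c_0$, (G1) gives $\mathbb P(\Omega^c)\le2e^{-cr^2/\sigma^2}$. By Hölder's inequality, $\Omega^c$ contributes at most $C\mathcal T$ to the norm in the statement.

On $\Omega$, Lemma III.3 gives $Y=G(Z)$ with $Z=U+\Gamma(Z)\Xi$ and $|Z-U|\le2r$. It remains to bound $\Delta=|(\Gamma(Z)-\Gamma(U))\Xi|$ on $\Omega$. This vanishes if $\epsilon=0$, so assume $\epsilon>0$.

**Oscillation at one scale.** For $t>0$ and $v\in N$, put

$$
H_t(v)=t^{-1}\sup_{|z-U|\le t}|(\Gamma(z)-\Gamma(U))v|.
$$

This is a seminorm in $v$, bounded by $24\kappa|v|$. Split $\xi=\xi'+\xi''$, where $\xi'$ is the component along the first $\min(d,n-d)$ eigenvectors of $\Sigma_N$. Then $\|\xi'\|_2\le\nu$ and $\operatorname{Cov}\xi''\preceq(\nu^2/d)I$.

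Given $U$, the variable $H_t(\xi'')$ is the supremum of the Gaussian process $t^{-1}\langle e,(\Gamma(z)-\Gamma(U))\xi''\rangle$ over $|z-U|\le t$ and $e\in T$, $|e|\le1$. Its $L^2$ increments are at most

$$
24\kappa\nu d^{-1/2}\big(|z-z'|/t+|e-e'|\big).
$$

Applying (G2) in $\mathbb R^{2d}$ and adding the contribution of $\xi'$ gives $\mathbb E[H_t(\xi)\mid U]\le C\epsilon$.

Now $H_t(\Xi)\le24\kappa|\bar\Xi|+H_t(\xi)$. Apply (G1) to both terms, conditionally on $U$ for the second. Since $\tau_1\le\min(\nu^2,\sigma^2)$, $\kappa\le1/r$ and $\epsilon\le c_0$, we obtain, for small $c_0$,

$$
\|H_t(\Xi)\|_4\le C\epsilon,\qquad\mathbb P(H_t(\Xi)>1/4)\le2e^{-cr^2/\sigma^2}. \tag{9}
$$

Also $|\Gamma(U)\bar\Xi|\le24\kappa|U||\bar\Xi|$, and (H) gives $\|\Gamma(U)S^{1/2}\|_F\le24\epsilon|U|$. Thus

$$
\|\Gamma(U)\Xi\|_8\le C\epsilon s. \tag{10}
$$

**Summing over scales.** Let $t_j=2^j\epsilon s$. If $|Z-U|\le t_0$, then $\Delta\le t_0H_{t_0}(\Xi)$. Otherwise $t_j/2<|Z-U|\le t_j$ for some $j\ge1$ with $t_j<4r$. In that case $\Delta\le t_jH_{t_j}(\Xi)$ and

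$$
t_j/2<|\Gamma(U)\Xi|+t_jH_{t_j}(\Xi).
$$

This forces $|\Gamma(U)\Xi|>t_j/4$ or $H_{t_j}(\Xi)>1/4$. By (9), (10), Markov's inequality and Cauchy–Schwarz,

$$
\mathbb E[\Delta^2\mathbf 1_\Omega]\le C\epsilon^2t_0^2+C\epsilon^2\sum_{j\ge1:\,t_j<4r}t_j^2\big(2^{-4j}+e^{-cr^2/\sigma^2}\big)\le C(\epsilon^4s^2+\mathcal T^2).\qquad∎
$$

The displacement $\Gamma(U)\xi$ can have size $\epsilon s$. The next lemma shows that it changes the law of $U$ only by $O(\mathcal E)$.

**Lemma III.5 (Stationary coupling).** *There is a coupling of $(U,\xi)$ with a vector $V$ that has the same law as $U$ and satisfies*

$$
\|V-U-\Gamma(U)\xi\|_2\le C\mathcal E,\qquad\|V-U\|_4\le C\epsilon s,\qquad\kappa s\,\|B(V-U)\|_4\le C\mathcal E.
$$

*Proof.* If $\epsilon=0$, take $V=U$. Otherwise, mollify the bounded map $\Gamma$, subtract the value at $0$, and multiply by a slowly varying cutoff. This produces $25\kappa$-Lipschitz maps in $C_c^\infty$ that vanish at $0$ and converge to $\Gamma$ boundedly and pointwise. One of them changes $\Gamma(U)\xi$ by at most $\mathcal E$ in $L^2$. We work with that map and still call it $\Gamma$.

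**Removing narrow directions.** The indices $i\le d$ with $h_i^2\ge\lambda_i$ form an initial segment $\{1,\dots,p\}$, possibly empty. Put

$$
\mathcal E_0^2=\sum_{i\le p}h_i^2,\qquad\mathcal E_1^2=\sum_{p<i\le d}h_i^4/\lambda_i,\qquad\text{so that}\quad\mathcal E_0^2+\mathcal E_1^2\le2\mathcal E^2.
$$

Let $Q$ project $T$ onto $\operatorname{span}(e_{p+1},\dots,e_d)$. Let $Q'$ project $N$ onto the orthogonal complement of the first $p$ eigenvectors of $\Sigma_N$. Define

$$
A(u)=Q\,\Gamma(u)\,Q'S^{1/2}.
$$

We have $\Gamma-Q\Gamma Q'=(I-Q)\Gamma+Q\Gamma(I-Q')$, and both terms have rank at most $p$. By (H),

$$
\|\Gamma(U)\xi-Q\Gamma(U)Q'\xi\|_2\le C\mathcal E_0. \tag{11}
$$

By (3), the $j$-th singular values of $Q'S^{1/2}$ and $Q'B\Sigma_T^{1/2}$ are at most $\sqrt{\tau_{p+j}}$. The matrix $A$ and its derivative $\partial_eA$ in any unit direction have rank at most $d-p$, and

$$
\mathrm{sv}_j(A(u))\le C\kappa|u|\sqrt{\tau_{p+j}},\qquad\mathrm{sv}_j(\partial_eA(u))\le C\kappa\sqrt{\tau_{p+j}}. \tag{12}
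$$

In particular, $A(0)=0$ and $A$ is $C\epsilon$-Lipschitz in Frobenius norm.

**The diffusion.** Let $\varphi$ be the density of $U$. Put $D=AA^\top$ and $\beta_i=(2\varphi)^{-1}\operatorname{div}(\varphi De_i)$. Take a standard Brownian motion $\zeta$ in $N$, independent of $U$, and realize $\xi=S^{1/2}\zeta_1$. Solve

$$
dV_t=\beta(V_t)\,dt+A(V_t)\,d\zeta_t,\qquad V_0=U,
$$

and set $V=V_1$.

The generator $f\mapsto(2\varphi)^{-1}\operatorname{div}(\varphi D\nabla f)$ is symmetric on $C_c^\infty\subset L^2(\varphi)$. The coefficients lie in $C_c^\infty$, so the semigroup $(\mathsf P_t)$ preserves $C_c^\infty$. For $f,f'\in C_c^\infty$, the integral $\int(\mathsf P_uf)(\mathsf P_{t-u}f')\varphi$ therefore has zero derivative in $u$. Hence $\mathsf P_t$ is symmetric, and $(V_t)$ is stationary and reversible.

**The drift.** Apply (G3) to each $De_i$. Its first $p$ components vanish, so

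$$
4\|\beta(U)\|_2^2\le\mathbb E\|\Sigma_T^{-1/2}Q\,D(U)\|_F^2+\sum_{j>p}\mathbb E\|\partial_jD(U)\|_F^2.
$$

The nonzero singular values of $\Sigma_T^{-1/2}Q$ are $\lambda_{p+j}^{-1/2}$. By (H) and (12), the first term is at most $C\mathcal E_1^2$, and the second is at most $C\kappa^4s^2(d-p)\sum_{p<i\le d}\tau_i^2$.

The sequences $\lambda_i$ and $\tau_i^2/\lambda_i$ are oppositely ordered. Chebyshev's sum inequality over $p<i\le d$ gives

$$
(d-p)\sum\tau_i^2\le\Big(\sum\lambda_i\Big)\sum\frac{\tau_i^2}{\lambda_i}\le s^2\sum\frac{\tau_i^2}{\lambda_i}.
$$

We conclude that

$$
\|\beta(U)\|_2\le C\mathcal E_1. \tag{13}
$$

**The increments.** By reversibility, the vectors

$$
V_t-V_0-\int_0^t\beta(V_u)\,du\qquad\text{and}\qquad V_0-V_t-\int_0^t\beta(V_u)\,du
$$

have the same law. The first equals $\int_0^tA(V_u)\,d\zeta_u$, and half their difference is $V_t-V_0$. For any fixed matrix $K$ and $t\le1$, the dimension-free Burkholder–Davis–Gundy inequality and stationarity give

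$$
\|K(V_t-U)\|_4\le C\big(\mathbb E\|KA(U)\|_F^4\big)^{1/4}. \tag{14}
$$

With $K=I$ we get $\|V_t-U\|_4\le C\epsilon s$, which includes the second claim.

Itô's isometry, (13) and the Lipschitz bound on $A$ now give

$$
\|V-U-A(U)\zeta_1\|_2\le\|\beta(U)\|_2+C\epsilon\sup_{t\le1}\|V_t-U\|_2\le C(\mathcal E_1+\epsilon^2s).
$$

Together with (11) and (6), this proves the first claim.

Finally, write $Q'BA=(Q'B\Sigma_T^{1/2})(\Sigma_T^{-1/2}Q)A$. By (H),

$$
\|Q'BA(u)\|_F^2\le C\kappa^2|u|^2\sum_{p<i\le d}\tau_i^2/\lambda_i.
$$

So (14) gives $\kappa s\|Q'B(V-U)\|_4\le C\mathcal E_1$. Since $V$ and $U$ have the same law, (3) gives

$$
\kappa s\|(I-Q')B(V-U)\|_4\le2\kappa s\|(I-Q')\bar\Xi\|_4\le C\mathcal E_0.
$$

Adding these two bounds proves the third claim. ∎

*Proof of Theorem III.1.* The Gaussian $\mathbb E[X\mid U]=a+U+\bar\Xi$ has the same $a$ and $U$ as $X$. Its parameters $\nu$ and $\sigma$ are no larger, and neither is $w$, by Jensen's inequality. Thus Lemma III.4 applies to both Gaussians, with the same $G$ and $\Gamma$. Realize the second one using $V$ in place of $U$. Then

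$$
W_2(P_{\rm marg},P^*_{\rm marg})\le C(\epsilon^2s+\mathcal T)+3\big\|U+\Gamma(U)\Xi-V-\Gamma(V)B(V-m)\big\|_2.
$$

The vector in the last norm equals

$$
\big(U+\Gamma(U)\xi-V\big)+\Gamma(U)B(U-V)+\big(\Gamma(U)-\Gamma(V)\big)B(V-m).
$$

By Lemma III.5 and Hölder's inequality, these terms have $L^2$ norms at most $C\mathcal E$, $C\mathcal E$ and $C\epsilon^2s$. With (6), this proves (4).

For (5), let $v=a+\bar\Xi$ and $y=g(U)$, so that $|U-y|\le|U|$ and $|y|\le2|U|$. Suppose $|U|,|\bar\Xi|\le r/4$. Both $U+v$ and $U+v-\Pi_yv$ are then within $3\rho/4$ of $\mathcal M$, and the latter projects to $y$ by (F3). By (F2) and (7),

$$
|g(U+v)-g(U)|\le4|(\Pi_y-\Pi_T)v|\le16\kappa|U||v|.
$$

The right side has $L^2$ norm at most $C\kappa sb$. The complementary event contributes at most $C\mathcal T$, by (G1) and the fourth-moment bound of Lemma III.4. Hence $W_2(P^*_{\rm marg},\widehat P_{\rm marg})\le C(\kappa sb+\mathcal T)$, and (5) follows. ∎

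*Intrinsic specialization.* The width can be bounded by a covering argument of the kind used for random embeddings of manifolds [15]. Let $\omega_d$ be the volume of the unit $d$-ball.

**Lemma III.6 (Width from volume).** *If $\mathcal M$ is compact, then $w\le C\sigma\sqrt{d_{\rm eff}}$, where*

$$
d_{\rm eff}=d+\log_+\frac{\operatorname{Vol}\mathcal M}{\omega_dr^d}.
$$

*Proof.* Choose a maximal $r/4$-separated subset of $\mathcal M$, with $k$ points. By [10, Lemma 5.3], a ball of radius $r/8$ centered on $\mathcal M$ meets $\mathcal M$ in volume at least $\omega_d(r/16)^d$. Hence $\log k\le Cd_{\rm eff}$.

Let $y,y'\in\mathcal M$ lie within $r/4$ of a chosen point $x$. Use (F1), and (7) centered at $x$ with curvature bound $1/\rho$. They give

$$
|(I-\Pi_x)(y-y')|\le(\tfrac18+\tfrac14)|y-y'|,\qquad\text{so}\qquad|y-y'|\le2|\Pi_x(y-y')|.
$$

The map $y\mapsto y/\max(|y|,r)$ is $1/r$-Lipschitz. By (G2), the supremum defining $\Theta$, restricted to this patch, has mean at most $\sigma\sqrt d$. By Gaussian concentration and a union bound, maximizing over the $k$ patches adds at most $C\sigma\sqrt{1+\log k}$. ∎

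*Interpretation.* Let $\mu=\tilde\mu$ and $\Sigma=\sigma^2I$. Then $b=0$, and (5) gives

$$
W_2(P_{\rm marg},\widehat P_{\rm marg})\le C\kappa^2\sigma^3d\sqrt{\min(d,n-d)}+Cre^{-cr^2/\sigma^2}.
$$

This holds if $\sigma\sqrt n\le cr$. For compact $\mathcal M$ it also holds if $\sigma\sqrt{d_{\rm eff}}\le cr$. In that case $n$ is arbitrary, and the typical distance from $X$ to $\mathcal M$ may far exceed the reach.

For $\mu=\tilde\mu$ and $\Sigma=\sigma^2\Sigma_0$ with $\Sigma_0$ fixed, we have $\mathcal E=O(\sigma^3)$. Any error of order $\sigma^2$ is therefore due to tangent–normal correlation, and $P^*_{\rm marg}$ removes it.

## IV. $W_2$ lower bounds for Gaussian marginalization

We now take $m=0$, which corresponds to the usual linearization point $\tilde\mu=g(\mu)$.

**Theorem IV.1 (Sharpness for every covariance).** *There are universal constants $c_1,c>0$ with the following property. Fix $T$, $\kappa>0$, and a Gaussian with $m=0$, $|a|\le1/(2\kappa)$ and $\kappa(s+\nu)\le c_1$. Then there is a $C^\infty$ manifold through $0$, tangent to $T$, with reach at least $1/\kappa$ and with $w\le s+\nu$ for every $r$, such that*

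$$
W_2(P_{\rm marg},\widehat P_{\rm marg})\ge c(\kappa sb+\mathcal E).
$$

Suppose that $m=0$, $|a|\le\rho/2$, and $s+\nu$ is at most a small universal multiple of $r$. Taking the supremum over all manifolds allowed in Theorem III.1, we obtain

$$
c(\kappa sb+\mathcal E)\le\sup_{\mathcal M}W_2(P_{\rm marg},\widehat P_{\rm marg})\le C(\kappa sb+\mathcal E+\mathcal T). \tag{15}
$$

When $b=0$ the two surrogates coincide. So the term $\mathcal E$ in (4) is also sharp, for every pair of blocks $\Sigma_T,\Sigma_N$ in this regime.

The extremal manifold is a slightly tilted plane, flattened near the origin. The next lemma shows that the flattened region cannot hide the effect of the tilt. For $q>0$, let

$$
\pi(z)=\psi(|z|/q)\,z,\qquad\psi(x)=\min\{1,(x/4-1)_+\}.
$$

This map is $3$-Lipschitz, vanishes on $\mathbb B(4q)$, and is the identity outside $\mathbb B(8q)$.

**Lemma IV.2 (Collapsing a small ball).** *There is a universal $\eta\in(0,1)$ such that the following holds with $q=\eta s$. If $U\sim\mathcal N(0,\Sigma_T)$, and $Z$ is Gaussian in $T$ with $W_2(U,Z)\le q$, then*

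$$
W_2(U,Z)\le6\,W_2(\pi(U),\pi(Z)).
$$

*Proof.* Put $U'=\pi(U)$, $Z'=\pi(Z)$, $D=W_2(U,Z)$ and $D'=W_2(U',Z')$. The optimal Gaussian coupling has the form $Z=\bar z+HU$ with $H$ symmetric and positive semidefinite [16]. We use this coupling and an eigenbasis of $H$, with eigenvalues $H_i$.

For $x>0$, since $s^2=\sum_i\lambda_i$,

$$
\mathbb P(|U|\le xs)\le\sqrt e\;\mathbb Ee^{-|U|^2/(2x^2s^2)}=\sqrt e\prod_i\Big(1+\frac{\lambda_i}{x^2s^2}\Big)^{-1/2}\le\sqrt e\,x.
$$

Also $\mathbb P(|Z-U|>\sqrt\eta\,s)\le\eta$. So the event $E=\{\min(|U|,|Z|)\le8q\}$ has probability at most $C\sqrt\eta$. The vector $Z-U$ is Gaussian. By Hölder's inequality and (G1), we can fix $\eta$ so that $\|(Z-U)\mathbf 1_E\|_2\le D/24$. The numbers

$$
\Delta_i=\big\|(|Z_i-U_i|+|Z_i'-U_i'|)\mathbf 1_E\big\|_2
$$

then satisfy $(\sum_i\Delta_i^2)^{1/2}\le D/6$.

Off $E$ we have $(U',Z')=(U,Z)$. Comparing means gives $|\bar z|\le D'+D/6$. Since $|U_i'|\le|U_i|$ and $|Z_i'|\le|Z_i|$, factoring differences of squares gives

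$$
\big|\mathbb E(Z_i^2-U_i^2)-\mathbb E(Z_i'^2-U_i'^2)\big|\le\Delta_i\big(\|Z_i\|_2+\|U_i\|_2\big).
$$

Divide by $\|Z_i\|_2+\|U_i\|_2$, which is at least $\|Z_i'\|_2+\|U_i'\|_2$. This yields

$$
\big|\|Z_i\|_2-\|U_i\|_2\big|\le\big|\|Z_i'\|_2-\|U_i'\|_2\big|+\Delta_i.
$$

Finally, $D^2=|\bar z|^2+\sum_i(H_i-1)^2\|U_i\|_2^2$. Because $H_i\ge0$,

$$
|H_i-1|\,\|U_i\|_2\le|\bar z_i|+\big|\|Z_i\|_2-\|U_i\|_2\big|.
$$

Combining these estimates with (2) gives $D\le2|\bar z|+D'+D/6\le3D'+D/2$. ∎

*Proof of Theorem IV.1.* **The manifold.** Let $q=\eta s$. Fix a smooth $\chi:[0,\infty)\to[0,1]$ that equals $0$ on $[0,1/2]$ and $1$ on $[1,\infty)$. Let $J:T\to N$ be linear with $\|J\|\le1$. The second derivative of $u\mapsto\chi(|u|/q)Ju$ has norm at most $C_\chi/q$, for a universal $C_\chi\ge1$. Set

$$
t=\kappa q/C_\chi,\qquad f(u)=t\chi(|u|/q)Ju,\qquad\mathcal M_J=\{u+f(u):u\in T\}.
$$

Then $\|D^2f\|\le\kappa$. Taylor's formula and (F1) show that the reach is at least $1/\kappa$.

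Let $\Pi_J$ project onto the range of $J$. Its rank is at most $d$, so $\|\Pi_J\Xi\|_2\le\nu$. Since $\mathcal M_J\subset T\oplus\operatorname{ran}J$, we get $w\le s+\nu$.

**Reduction to two Gaussians.** Let $u\in T$ and $v\in N$, and write $g(u+v)=y+f(y)$. The first-order condition is

$$
y+Df(y)^\top f(y)=u+Df(y)^\top\Pi_Jv.
$$

Put $z=u+tJ^\top v$ and $K=I+t^2J^\top J$, and note that $t\le\kappa q\le1$. If $|y|\ge q$, the condition says $Ky=z$. If $|y|<q$, then $\|Df(y)\|\le\kappa q$, and so

$$
|Ky|\le2q,\qquad|z|\le2q+2q\kappa|\Pi_Jv|.
$$

In both cases the $6$-Lipschitz map $F=\pi\circ K\circ\Pi_T$ satisfies

$$
|F(g(u+v))-\pi(z)|\le4q\kappa|\Pi_Jv|\,\mathbf 1_{\{\kappa|\Pi_Jv|>1\}}.
$$

For $v=0$ the right side vanishes. For $v=a+\Xi$ it is at most $4q(2\kappa|\Pi_J\Xi|)^3$, whose $L^2$ norm is at most $C\epsilon^3s$.

The Gaussian $Z_J=U+tJ^\top(a+\Xi)$ satisfies $W_2(U,Z_J)\le t(|a|+\nu)\le q$. Lemma IV.2 therefore gives, on $\mathcal M_J$,

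$$
W_2(P_{\rm marg},\widehat P_{\rm marg})\ge\tfrac1{36}W_2(U,Z_J)-C\epsilon^3s. \tag{16}
$$

**Choosing the tilt.** We apply (2) to three choices of $J$.

1. If $a\ne0$, take $J=ae_1^\top/|a|$. Comparing means gives $W_2(U,Z_J)\ge t|a|$.

2. Take the polar factor of $B$, so that $J^\top B=(B^\top B)^{1/2}$. Work in an eigenbasis of this matrix, with eigenvalues $b_i\ge0$. Since $\xi$ is independent of $U$, the $i$-th coordinate of $Z_J$ has standard deviation at least $(1+tb_i)\|U_i\|_2$. Hence $W_2(U,Z_J)\ge t\|BU\|_2$.

3. Let $Je_i$ be the $i$-th unit eigenvector of $\Sigma_N$, or zero if $i>n-d$. Choose its sign so that $\langle U,e_i\rangle$ and $\langle\Xi,Je_i\rangle$ have nonnegative covariance. Then $\operatorname{Var}\langle Z_J,e_i\rangle\ge\lambda_i+t^2\tau_i$, and
$$
W_2(U,Z_J)^2\ge\sum_{i\le d}\Big(\sqrt{\lambda_i+t^2\tau_i}-\sqrt{\lambda_i}\Big)^2\ge\frac14\sum_{i\le d}\frac{t^4\tau_i^2}{\lambda_i+t^2\tau_i}.
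$$

The number $t$ is a universal multiple of $\kappa s$. So the best of these choices gives $W_2(U,Z_J)\ge c(\kappa sb+\mathcal E)$. By (6), $\epsilon^3s\le\sqrt2\,c_1\mathcal E$. The last term of (16) is thus absorbed when $c_1$ is small. ∎

## V. $W_2$ bounds for Gaussian conditioning

This section is independent of the preceding ones and is a direct application of Talagrand's inequality.

*Chart model.* Let $\Sigma\succ0$, and let $\varphi_{\mu,\Sigma}$ be the ambient density. Let $\Psi:T\cap\mathbb B(r)\to\mathcal M$ be an $L_\Psi$-Lipschitz chart with Jacobian $J_\Psi$. Let $p_r$ and $q_r$ be the probability measures on $T\cap\mathbb B(r)$ with densities proportional to

$$
\tilde p=(\varphi_{\mu,\Sigma}\circ\Psi)\,J_\Psi\qquad\text{and}\qquad\tilde q=\varphi_{\mu,\Sigma}|_T .
$$

Suppose $\ell=\log(\tilde p/\tilde q)$ satisfies $|\ell|\le\eta_r$. The proof of [1, Theorem IV.1] bounds the conditioning error by truncation terms plus $L_\Psi W_2(p_r,q_r)$. It then uses $W_2(p_r,q_r)\le2r\sqrt{\tanh\eta_r}$.

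**Proposition V.1 (Linear dependence on chart distortion).**

$$
W_2(p_r,q_r)\le\sigma\min\big\{\eta_r,\ e^{\eta_r}\|\ell\|_{L^2(q_r)}\big\}.
$$

*Proof.* The measure $q_r$ is $\sigma^{-2}$-strongly log-concave on a convex set. It therefore satisfies $W_2(p_r,q_r)^2\le2\sigma^2\,\mathrm{KL}(p_r\|q_r)$ [17, 18]. With $\Lambda(t)=\log\int e^{t\ell}dq_r$,

$$
\mathrm{KL}(p_r\|q_r)=\Lambda'(1)-\Lambda(1)=\int_0^1t\Lambda''(t)\,dt.
$$

Here $\Lambda''(t)$ is the variance of $\ell$ under a measure whose density with respect to $q_r$ is at most $e^{2\eta_r}$. So $\Lambda''(t)\le\min\{\eta_r^2,\,e^{2\eta_r}\|\ell\|_{L^2(q_r)}^2\}$. ∎

*Interpretation.* Fix a chart satisfying the hypotheses of [1]. Take $\mu=\tilde\mu$, $\Sigma=\sigma^2\Sigma_0$ and $r\asymp\sqrt{\sigma^2\log(1/\sigma)}$. Those hypotheses give $|\ell(v)|=O(|v|^3/\sigma^2+|v|^2)$. The interior term improves from $O(\sigma^{3/2}\log^{5/4}(1/\sigma))$ to $O(\sigma^2)$.

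## VI. Discussion

*The role of normal uncertainty.* The experiments in [1] identify normal uncertainty as the main failure mode once locality breaks down. Within the local regime, (5) separates three effects. Consider a circle of radius $R$, with radial offset $\delta$, tangent and normal standard deviations $\sigma_t,\sigma_n$, and correlation $\varrho$. The rate is of order

$$
\frac{\sigma_t}{R}\Big(|\delta|+|\varrho|\,\sigma_n+\frac{\sigma_n^2}{R}\Big).
$$

The corrected surrogate removes the first two terms, at the cost of a linear solve with $\Sigma_T$.

*Ill-conditioned tangent covariance.* Direction $i$ contributes about $\min\{h_i,\,h_i^2/\sqrt{\lambda_i}\}$ to $\mathcal E$. The third-order gain is lost in directions whose standard deviation is below $h_i$. Theorem IV.1 shows that this loss does occur.

*Limitations.* Unlike (1), Theorem III.1 assumes a smallness condition. Its constants are not optimized, so it does not certify the empirical threshold $1/6$ of [1]. The lower bound is a worst case: the manifold depends on the Gaussian, and a particular manifold may do better. We do not prove sharpness of $\mathcal T$, of the bounds when $m\ne0$, or of Proposition V.1.

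## VII. Conclusion

With linearization at the projected mean and the projective retraction, the worst-case $W_2$ error of tangent-linearized marginalization in the local regime is $\kappa sb+\mathcal E$, up to universal constants and an exponentially small remainder. The term $\kappa sb$ comes from offset and tangent–normal correlation, and regression removes it. The term $\mathcal E$ is of third order for each fixed covariance shape and involves only the $d$ largest normal variances.

## References

[1] J. Seo, H. Lee and J. Sim, "Distributional stability of tangent-linearized Gaussian inference on smooth manifolds," arXiv:2602.19179, 2026.

[2] Z. C. Guo, J. R. Forbes and T. D. Barfoot, "Marginalizing and conditioning Gaussians onto linear approximations of smooth manifolds with applications in robotics," *ICRA*, 2025; arXiv:2409.09871.

[3] A. Pázman, "Probability distribution of the multivariate nonlinear least squares estimates," *Kybernetika* 20, 1984.

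[4] A. Pázman, "Distribution of the weighted L.S. estimates in nonlinear models with symmetrical errors," *Kybernetika* 24, 1988.

[5] P. Hougaard, "Saddlepoint approximations for curved exponential families," *Statist. Probab. Lett.* 3, 1985.

[6] W. Lee and W. Luo, "Wasserstein bounds for ambient and latent smoothing on data manifolds," arXiv:2609.33629, 2026.

[7] A. S. Dalalyan, "Further and stronger analogy between sampling and optimization: Langevin Monte Carlo and gradient descent," *COLT*, 2017.

[8] T. J. Lyons and W. Zheng, "A crossing estimate for the canonical process on a Dirichlet space and a tightness result," *Astérisque* 157–158, 1988.

[9] H. Federer, "Curvature measures," *Trans. Amer. Math. Soc.* 93, 1959.

[10] P. Niyogi, S. Smale and S. Weinberger, "Finding the homology of submanifolds with high confidence from random samples," *Discrete Comput. Geom.* 39, 2008.

[11] M. Ledoux and M. Talagrand, *Probability in Banach Spaces*, Springer, 1991.

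[12] D. Nualart, *The Malliavin Calculus and Related Topics*, 2nd ed., Springer, 2006, §1.3.

[13] R. A. Horn and C. R. Johnson, *Topics in Matrix Analysis*, Cambridge University Press, 1991, §3.3.

[14] P.-A. Absil and J. Malick, "Projection-like retractions on matrix manifolds," *SIAM J. Optim.* 22, 2012.

[15] A. Eftekhari and M. B. Wakin, "New analysis of manifold embeddings and signal recovery from compressive measurements," *Appl. Comput. Harmon. Anal.* 39, 2015.

[16] G. Peyré and M. Cuturi, "Computational optimal transport," *Found. Trends Mach. Learn.* 11, 2019.

[17] M. Talagrand, "Transportation cost for Gaussian and other product measures," *Geom. Funct. Anal.* 6, 1996.

[18] F. Otto and C. Villani, "Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality," *J. Funct. Anal.* 173, 2000.
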